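# A NESTED ENVELOPE PROCEDURE GUARANTEEING PROBABLY APPROXIMATELY CORRECT SELECTION FOR ALL TOLERANCES AT THE COST OF ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ranking and selection procedure with a probably approximately correct (PAC) guarantee returns, with probability at least $1-\alpha$, a system whose mean is within $\delta$ of the best of $k$ systems. The Envelope Procedure of Ma and Henderson (2017) achieves this under any sampling rule, but it needs $\delta$ in advance, and its envelope widens as $k$ grows or $\delta$ shrinks. We give a nested envelope that is valid under any sampling rule and for all $\delta$ simultaneously. With a suitable sampling rule, with probability at least $1-\alpha$, the system recommended after $t$ samples is within $\sqrt{cV\log(1/\alpha)/t}$ of the best for *every* $t$ beyond a multiple of $k$. Here $V$ is the sum of the variances and $c$ is a universal constant, so there is neither a $\log k$ term nor an iterated logarithm. When each system has a small share of $V$, the constant $c$ can be taken arbitrarily close to 2 at any fixed $\alpha\le 1/2$. This constant cannot be improved even for a single $\delta$ known in advance.

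## 1 INTRODUCTION

Ranking and selection (R&S) procedures use simulation to choose one of $k$ systems and attach a statistical guarantee to the choice. In the multi-armed bandit literature the same task is called best-arm identification. Frequentist guarantees come in two forms. The indifference-zone guarantee of Bechhofer (1954) applies when the best system leads by at least $\delta$. The PAC guarantee applies to every configuration and promises a system within $\delta$ of the best. Both ask for $\delta$ before any output is seen, although a user may prefer to watch the run and then decide how much precision to pay for.

Ma and Henderson (2017) prove that their Envelope Procedure (EP) terminates with a PAC selection for independent normal outputs with known variances, whatever the sampling rule. Ma (2018) studies its sample complexity. The EP protects all $k$ systems up to a horizon determined by $\delta$, and pays for both the number of systems and the horizon.

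For a *single* tolerance, the first cost is avoidable. Median elimination (Even-Dar, Mannor, and Mansour 2002) attains the optimal order $k\delta^{-2}\log(1/\alpha)$ (Mannor and Tsitsiklis 2004). Knockout tournaments also have cost linear in $k$ (Zhong and Hong 2022), and Zhou and Tian (2022) treat unequal variances. For outputs in $[0,1]$, many systems and small $\alpha$, Hassidim, Kupfer, and Singer (2020) reach the leading constant that corresponds to our $c=2$.

Less is known about *all* tolerances at once. Zhao et al. (2023) bound the error probability of an anytime algorithm at each time separately. Bounds on one event covering all times appear in the uniform-PAC framework of Dann, Lattimore, and Brunskill (2017) and in Liu et al. (2024). The latter obtain a gap of order $\sqrt{k\log(k\log t/\alpha)/t}$, under the stronger requirement that the system being sampled is itself good. Optimal certification across tolerances has been studied for a fixed instance as $\alpha\to0$ ("Ranking Is Not Deciding" 2026), a limit that hides both $\log k$ and $\log\log t$. For exact selection, an iterated logarithm is unavoidable (Farrell 1964, Jamieson et al. 2014). See Aronow, Kallus, and Lopatto (2026) and Yao, Zhao, and Zhou (2026) for the instance-wise theory of that problem.

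In this paper we introduce the Nested Envelope Procedure (NEP). Theorem 1 gives a PAC guarantee for all tolerances under any sampling rule, using upper envelopes that depend on neither $k$ nor a horizon. Theorem 2, the main result, shows that the simultaneous guarantee has the same worst-case order as a single PAC guarantee and, with many systems, the same leading constant. To our knowledge both conclusions are new, even for equal variances.

Several ingredients are borrowed. Linear boundaries go back to Wald (1947) and Paulson (1964). Simchowitz, Jamieson, and Recht (2017) place the Bonferroni correction on the leader alone. Tournaments with longer matches in later rounds appear in Feige et al. (1994). Hassidim, Kupfer, and Singer (2020) combine a cheap screening pass with a random subsample, and Zhao et al. (2023) exploit the fact that many good systems make errors rarer. We add two arguments. One sums errors over the scales of the gaps instead of over time. The other screens against a fixed set of systems, so that the relevant screening errors at all tolerances lie in one event.

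§ 2 sets up the problem. § 3.1 defines the NEP, § 3.2 gives its guarantees, § 3.3 analyzes a sampling rule, and § 3.4 chooses the parameters. § 4 gives a lower bound and comparisons, and § 5 concludes.

## 2 PROBLEM FORMULATION

There are $k\ge2$ systems. The outputs $X_{i1},X_{i2},\ldots$ of System $i$ are i.i.d. with mean $\mu_i$, and different systems are independent. We assume that, for known $\sigma_i>0$,
$$\mathbb E e^{\lambda(X_{i1}-\mu_i)}\le e^{\lambda^2\sigma_i^2/2}\quad\text{for all }\lambda\in\mathbb R .$$
This includes normal outputs with known variances, and we call $\sigma_i^2$ the variance throughout. Index the systems so that $\sigma_1\ge\cdots\ge\sigma_k$, and put
$$\mu^*=\max_i\mu_i,\qquad \Delta_i=\mu^*-\mu_i,\qquad V(R)=\sum_{i\in R}\sigma_i^2,\qquad V=\sum_{i=1}^k\sigma_i^2,\qquad \rho=\frac{\sigma_1^2}{V}.$$
Equal variances give $\rho=1/k$. Let $\bar X_i(n)$ be the mean of the first $n$ outputs of System $i$, and let $n_i$ be its current sample size. Fix $\alpha\in(0,1/2]$.

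A selection $I$ is *PAC at tolerance* $\delta$ if $\mathbb P(\Delta_I\le\delta)\ge1-\alpha$ in every configuration. We seek recommendations $J_t$, made after $t$ samples in total, such that in every configuration
$$\mathbb P\left(\Delta_{J_t}\le\sqrt{\frac{cV\log(1/\alpha)}{t}}\ \text{ for all }t\ge C_0k\right)\ge1-\alpha. \tag{1}$$
Under (1), tolerance $\delta$ is reached by the deterministic time $\lceil\max\{C_0k,\,cV\delta^{-2}\log(1/\alpha)\}\rceil$, and the user may choose $\delta$ from the data.

We use one standard inequality. Apply Ville's inequality to the supermartingale $\exp\{\pm\lambda n(\bar X_i(n)-\mu_i)-\lambda^2\sigma_i^2n/2\}$ with $\lambda=2g/\sigma_i^2$. For $g,b>0$ and either sign, this gives
$$\mathbb P\big(\exists n\ge1:\ \pm(\bar X_i(n)-\mu_i)\ge g+\sigma_i^2b/n\big)\le e^{-2gb}. \tag{2}$$
Taking $g=u/2$ and $b=vu/(2\sigma_i^2)$ gives, for real $u,v>0$,
$$\mathbb P\big(\exists n\ge v:\ \pm(\bar X_i(n)-\mu_i)\ge u\big)\le e^{-vu^2/(2\sigma_i^2)}. \tag{3}$$

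## 3 THE NESTED ENVELOPE PROCEDURE

### 3.1 The Procedure

The inputs are $\alpha$, parameters $\varepsilon\in(0,1/20]$ and $\beta\in(0,\varepsilon\alpha/8]$, and a nonempty set $S$ of systems called *anchors*. The set $S$ is chosen independently of the outputs. No tolerance is supplied.

**Nested Envelope Procedure**

1. **Setup.** Let
$$\ell=\frac{1}{1-10\varepsilon}\log\frac1{(1-\varepsilon)\alpha},\qquad a=\log\frac{21}\beta,\qquad N_i(\delta)=\frac{2\sigma_i^2\log(2i^2/\beta)}{(\varepsilon\delta)^2}.$$
System $i$ is *$\delta$-qualified* if $n_i\ge N_i(\delta)$.

2. **Initialization.** Take one sample from each system.

3. **Stopping Rule.** For $\delta>0$, with $\max\emptyset=-\infty$, let
$$y(\delta)=\max\{\bar X_i(n):1\le i\le k,\ N_i(\delta)\le n\le n_i\}.$$
Let $z(\delta)$ be the same maximum restricted to $i\in S$. A system attaining $y(\delta)$ is the *leader* $I(\delta)$. Define the upper envelopes
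$$U_j(u,L)=\min_{1\le n\le n_j}\Big\{\bar X_j(n)+\frac u2+\frac{\sigma_j^2L}{un}\Big\}.$$
System $j$ is *cleared at* $\delta$ if it passes either of the following tests:
$$\text{strict test:}\qquad U_j(\varepsilon\delta,a)\le y(\delta)+2\varepsilon\delta, \tag{4}$$
$$\text{screening test:}\qquad j\notin S\ \text{ and }\ U_j(\delta,\ell)\le z(\delta)+\delta. \tag{5}$$
The tolerance $\delta$ is *certified* if every system is cleared at $\delta$. If the user accepts some certified $\delta$, go to Step 5.

4. **Sampling.** Take further samples by any rule and return to Step 3.

5. **Termination.** Select $I(\delta)$.

New samples can only raise $y$ and $z$ and lower $U_j$, so a cleared system stays cleared.

The screening test is meant to do most of the work. It is a one-sided sequential probability ratio test against the best anchor. For a fixed baseline, passing it at one tolerance implies passing it at every larger tolerance, and this nesting gives the procedure its name. The strict test is more expensive, but few systems will need it. Qualification carries the only Bonferroni correction, and fewer still will need that.

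### 3.2 Probabilistic Guarantee

**Theorem 1** *Under any sampling rule, with probability at least $1-(1-\varepsilon)\alpha-3\beta>1-\alpha$, at all times every certified $\delta$ satisfies $\Delta_{I(\delta)}\le\delta$. Moreover, every $\delta$-qualified system is cleared at $\delta$. Hence a rule that samples only systems not cleared at $\delta$ certifies $\delta$ within $\sum_i\lceil N_i(\delta)\rceil$ samples.*

**Theorem 2** *With the sampling rule and recommendations of § 3.3, the parameters can be chosen so that the following hold.*

*(a) For all $k$, all variances and all $\alpha\le1/2$, guarantee (1) holds with universal constants $c$ and $C_0$.*

*(b) For every $\alpha\le1/2$ and $\zeta>0$ there are $\rho_0>0$ and $C_0<\infty$, depending only on $\alpha$ and $\zeta$, such that (1) holds with $c=2+\zeta$ whenever $\rho\le\rho_0$.*

We prove Theorem 1 here and Theorem 2 in § 3.4. The *scale* of a gap $\Delta>0$ is the integer power of two $d$ with $d/2<\Delta\le d$. Let $\mathcal D$ be the set of scales of the positive gaps, and let $m(d)=\#\{j:\Delta_j\le d/8\}$. The next lemma replaces a union bound over time.

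**Lemma 1** *If $f\ge0$ is nonincreasing, then $\sum_{d\in\mathcal D}f(m(d))\le2f(1)+\sum_{m\ge1}f(m)$.*

*Proof.* List $\mathcal D$ as $d_1<d_2<\cdots$. The count $m(d_r)$ includes a best system and at least one system of each scale $d_1,\ldots,d_{r-3}$. Thus $m(d_r)\ge\max\{1,r-2\}$. □

*Proof of Theorem 1.* If $j$ is $\delta$-qualified, then $y(\delta)\ge\bar X_j(n_j)$. Also $\sigma_j^2a/(\varepsilon\delta n_j)\le\varepsilon\delta$, because $a\le2\log(2/\beta)$. So $j$ passes (4), which proves the termination claims.

Condition on $S$. Let $i^*$ be a best system and $s^*$ a best anchor, and put $D=\Delta_{s^*}$ and $\delta^*=D/(1-4\varepsilon)$. We define four events in terms of the infinite output sequences, so that none depends on the sampling rule. The first three are:

- $A_1$: $\bar X_i(n)\le\mu_i+\varepsilon\Delta_i$ whenever $\Delta_i>0$ and $n\ge N_i(\Delta_i)$.
- $A_2$: $\bar X_s(n)\le\mu_s+\varepsilon\delta^*$ whenever $s\in S$ and $n\ge N_s(\delta^*)$.
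- $A_3$: $\bar X_{i^*}(n)-\mu^*>-(\tfrac12-5\varepsilon)\delta^*-\sigma_{i^*}^2\ell/(\delta^*n)$ for all $n$.

If $D=0$, take $A_2$ and $A_3$ to be the sure event. By (3), each of $A_1$ and $A_2$ fails with probability at most $\sum_i\beta/(2i^2)\le\beta$. By (2), $A_3$ fails with probability at most $e^{-(1-10\varepsilon)\ell}=(1-\varepsilon)\alpha$.

For $d\in\mathcal D$, let
$$E_j(d)=\Big\{\exists n:\bar X_j(n)-\mu_j\le-\frac{\varepsilon d}2-\frac{\sigma_j^2a}{\varepsilon dn}\Big\},\qquad F_j(d)=\Big\{\exists n:\bar X_j(n)-\mu_j\le-\frac d{10}-\frac{\sigma_j^2\ell}{dn}\Big\}.$$
By (2), these have probabilities at most $e^{-a}$ and $e^{-\ell/5}$. The event $A_4$ *fails* if, for some $d\in\mathcal D$ and $w\in\{i^*,s^*\}$, the event $E_w(d)$ occurs together with $F_j(d)$ for every $j\ne w$ with $\Delta_j\le d/8$. Independence, Lemma 1 and $\ell\ge\log2$ give
$$\mathbb P(A_4^c)\le2e^{-a}\sum_{d\in\mathcal D}e^{-\ell(m(d)-1)/5}\le2e^{-a}\Big(2+\frac1{1-e^{-\ell/5}}\Big)\le2e^{-a}\Big(3+\frac5\ell\Big)\le\beta .$$

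Assume that all four events occur. Suppose that at some time $\delta$ is certified while its leader $i$ has gap $\Delta>\delta$, of scale $d$. Since $N_i(\delta)\ge N_i(\Delta)$, the event $A_1$ gives
$$z(\delta)\le y(\delta)\le\mu^*-(1-\varepsilon)\Delta. \tag{6}$$
As $\delta<\Delta\le d$, a system $j$ that passes (4) satisfies, for some $n$,
$$\bar X_j(n)-\mu_j\le\Delta_j-(1-\tfrac52\varepsilon)\Delta-\frac{\sigma_j^2a}{\varepsilon dn}. \tag{7}$$
A system $j$ that passes (5) satisfies, for some $n$,
$$\bar X_j(n)-\mu_j\le\Delta_j-(\tfrac12-\varepsilon)\Delta-\frac{\sigma_j^2\ell}{dn}. \tag{8}$$
Since $\ell\le 2a\le a/\varepsilon$, (7) implies (8), so every system satisfies (8). If $\Delta_j\le d/8<\Delta/4$, then $\Delta_j-(\frac12-\varepsilon)\Delta\le-\Delta/5\le-d/10$, and so $F_j(d)$ occurs. There are now two cases.

If $\Delta>\delta^*$, then $D<(1-4\varepsilon)\Delta$. The anchor $s^*$ must have passed (4), and (7) implies $E_{s^*}(d)$.

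If $\Delta\le\delta^*$, then $\delta<\delta^*$, and $A_2$ gives $z(\delta)\le\mu^*-D+\varepsilon\delta^*=\mu^*-(1-5\varepsilon)\delta^*$. Had $i^*$ passed (5), some $n$ would satisfy
$$\bar X_{i^*}(n)-\mu^*\le-(1-5\varepsilon)\delta^*+\frac\delta2-\frac{\sigma_{i^*}^2\ell}{\delta n}\le-(\tfrac12-5\varepsilon)\delta^*-\frac{\sigma_{i^*}^2\ell}{\delta^*n},$$
contrary to $A_3$. So $i^*$ passed (4), and (7) implies $E_{i^*}(d)$.

Both cases contradict $A_4$. □

### 3.3 The Sampling Rule

The rule uses tournaments to raise $y$ and $z$, and then samples uncleared systems within a budget. To *bring System $i$ up to* a real number $v$ means to sample it until $n_i\ge v$. After initialization, this takes at most $v$ new samples.

Given a set $R$, list its members in order of index at positions $1,\ldots,|R|$. For $h\ge0$ and $q\ge1$, the members at positions in $[q2^h,(q+1)2^h)$, if there are any, form a *cell* of level $h$. A cell of level $h\ge1$ is the union of one or two cells of level $h-1$. The cells with $q=1$ are the *top cells*, and they partition $R$. Let $w_h=(h+1)(25/16)^h$.

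**Algorithm 1** Tournament$(R,\theta,\delta)$

1. Process the cells by increasing level. The contender in a cell of level 0 is its only member. The contenders in a cell of level $h\ge1$ are the champions of its subcells of level $h-1$.
2. In a cell of level $h$, bring each contender $i$ up to $\theta\sigma_i^2w_h$. The champion is a contender with the largest $\bar X_i(\lceil\theta\sigma_i^2w_h\rceil)$.
3. Bring the champion $i$ of each top cell up to $N_i(\delta)$.

Put $H=200\log(128/\beta)$ and $\kappa=4\sqrt\rho\,\log(2/\beta)/\varepsilon^2$. We have $\sigma_i^2\le V\min\{\rho,1/i\}\le V\sqrt{\rho/i}$ and $\log(2i^2/\beta)\le(1+\log i)\log(2/\beta)\le2i^{1/4}\log(2/\beta)$. Hence
$$N_i(\delta)\le\kappa\,i^{-1/4}\,V/\delta^2. \tag{9}$$

**Lemma 2** *(a) Algorithm 1 takes at most $42\theta V(R)+7\kappa V/\delta^2$ new samples.*

*(b) Fix $R$, $x\in\mathbb R$ and $u>0$, and suppose that $m\ge1$ members of $R$ have mean at least $x$. With probability at least $1-\beta/m^2$, every run of Algorithm 1 on $R$, with any $\theta\ge H/u^2$ and any $\delta$, ends with a $\delta$-qualified $i\in R$ satisfying $\bar X_i(n_i)\ge x-u$.*

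*Proof.* (a) Each variance in cell $q$ of level $h$ is at most the average variance at positions $(q-1)2^h+1,\ldots,q2^h$. Level $h$ therefore costs at most $2\theta w_hV(R)/2^h$, and $2\sum_h(h+1)(25/32)^h<42$. The champion of the top cell of level $h$ has index at least $2^h$. By (9) and $\sum_h2^{-h/4}<7$, the last step costs at most $7\kappa V/\delta^2$.

(b) Let $u_h=(u/10)(4/5)^h$, so that $2\sum_{h\ge0}u_h=u$. Call a cell of level $h$ *accurate* if each of its members $i$ has $|\bar X_i(n)-\mu_i|\le u_h$ for all $n\ge H\sigma_i^2w_h/u^2$. By (3), the cell is inaccurate with probability at most $2^{h+1}e^{-H(h+1)/200}=p^{h+1}$, where $p=\beta/64$.

Suppose that $\mu_j\ge x$ and all cells containing $j$ are accurate. In any run with $\theta\ge H/u^2$, the true mean of the champion of these cells drops by at most $2u_h$ at level $h\ge1$. The final sample mean of the top champion is at least its true mean minus $u_0$. That sample mean is therefore at least $x-u$.

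It remains to find such a $j$. Choose $h_0$ with $4^{h_0}\le m<4^{h_0+1}$. The $m$ good members meet at least $2^{h_0}\ge h_0+1$ of the position intervals $[q2^{h_0},(q+1)2^{h_0})$, $q\ge0$. Pick $h_0+1$ of them from different intervals. Each lies in an inaccurate cell of level at most $h_0$ with probability at most $2p$. These events are independent, because they involve disjoint sets of systems. With a union bound for the higher levels, the probability that no picked member works is at most
$$(2p)^{h_0+1}+2(h_0+1)p^{h_0+2}\le2(2p)^{h_0+1}\le\beta\,16^{-(h_0+1)}\le\beta/m^2.\qquad\square$$

We now choose the anchors, using an integer parameter $1\le M\le k$. Split the positive integers into consecutive blocks of length $M$, and pick one index uniformly and independently from each block. Let $S$ consist of the picked indices that are at most $k$. Each pick after the first has variance at most the average over the preceding block, so $V(S)\le(\rho+1/M)V$.

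For $r=0,1,\ldots$, let
$$\delta_r=\varepsilon^2\sqrt{V\ell/k}\,(1+\varepsilon)^{-r},\qquad\Lambda_r=V\ell/\delta_r^2,\qquad B_r=(2+21\varepsilon)\Lambda_r .$$
Note that $k\le\varepsilon^4\Lambda_r$.

**Algorithm 2** Stage $r$ of the sampling rule, for $r=0,1,2,\ldots$

1. Run Tournament$(\{1,\ldots,k\},\ \varepsilon^2/\delta_r^2,\ \delta_r)$.
2. Run Tournament$(S,\ H/(\varepsilon\delta_r)^2,\ \delta_r)$.
3. Repeatedly take one sample from any system not cleared at $\delta_r$. Stop when $\delta_r$ is certified, or when the number of samples taken in this line, summed over stages $0,\ldots,r$, is at least $B_r$.
4. Report $I(\delta_r)$, whether or not $\delta_r$ is certified.

The recommendation $J_t$ is the report of the last stage completed within $t$ samples.

**Lemma 3** *On every sample path, stage $r$ is completed within $\Gamma V/\delta_r^2$ samples in total, where*
$$\Gamma=(2+22\varepsilon)\ell+42\varepsilon+\frac{42H(\rho+1/M)}{\varepsilon^3}+\frac{14\kappa}\varepsilon .$$

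*Proof.* Initialization and line 3 use at most $k+B_r+1\le(2+22\varepsilon)\Lambda_r$ samples. For lines 1 and 2, combine Lemma 2(a) with $\sum_{r'\le r}\delta_{r'}^{-2}\le\delta_r^{-2}/\varepsilon$. □

Next we show that any one stage is likely to end with a certificate. Let $G$ be the number of systems strictly better than every anchor.

**Lemma 4** *Suppose that*
$$\rho\le1/M,\qquad 8(a+2)\le M\varepsilon^3\ell,\qquad M^2\kappa\le\varepsilon\ell. \tag{10}$$
*Condition on any $S$ with $G\le M^2$. For each $r$, the probability that stage $r$ ends with $\delta_r$ uncertified is at most $\beta/\varepsilon^2+C_1\rho$, where $C_1$ depends only on $\alpha$, $\varepsilon$ and $\beta$.*

*Proof.* Write $\delta=\delta_r$, $\Lambda=\Lambda_r$ and $x=\mu_{s^*}$. Call a stage $r'\le r$ *recent* if $\delta_{r'}\le\delta/\varepsilon$. By Bernoulli's inequality there are at most $\varepsilon^{-2}$ recent stages. The earlier stages use at most $\varepsilon^2B_r+1\le\varepsilon\Lambda$ samples in line 3.

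Apply Lemma 2(b) with $R=S$ and $u=\varepsilon\delta_{r'}$. Except with probability $\beta/\varepsilon^2$, throughout line 3 of every recent stage,
$$y(\delta_{r'})\ge z(\delta_{r'})\ge x-\varepsilon\delta_{r'}. \tag{11}$$
If $\mu_j>x$, let $\tau_j=\lceil N_j(\delta)\rceil$. Otherwise let
$$\tau_j=\min\{n\ge1:\bar X_j(n)-\mu_j+\sigma_j^2b/n\le g\},\qquad
(g,b)=\begin{cases}\big((\frac12-\varepsilon)\delta,\ \ell/\delta\big),&j\notin S,\\ \big(\varepsilon\delta/2,\ a/(\varepsilon\delta)\big),&j\in S.\end{cases}$$
Under (11), since $\delta_{r'}\ge\delta$, a system with $n_j\ge\tau_j$ is cleared at $\delta_{r'}$. In the three cases this is by qualification, by (5) and by (4), respectively. So the recent stages together use at most $Z=\sum_j(\tau_j-1)$ samples in line 3.

For $\mu_j\le x$ and $v>0$, a Chernoff bound at $n=\lceil v\rceil$ gives $\mathbb P(\tau_j-1\ge v)\le\exp\{gb-g^2v/(2\sigma_j^2)\}$. Integrating,
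$$\mathbb E(\tau_j-1)\le\frac{2\sigma_j^2(gb+1)}{g^2},\qquad \mathbb E(\tau_j-1)^2\le\frac{4\sigma_j^4(gb+2)^2}{g^4}. \tag{12}$$
The $\tau_j$ are independent and $\sum_j\sigma_j^4\le\rho V^2$. Chebyshev's inequality therefore gives $\mathbb P(Z>\mathbb EZ+\varepsilon\Lambda)\le C_1\rho$.

We now bound $\mathbb EZ$. By (9) and (10), the $G$ systems with $\mu_j>x$ contribute at most $\varepsilon\Lambda$. By (12) and (10), the anchors contribute at most $4(a+2)V(S)/(\varepsilon\delta)^2\le\varepsilon\Lambda$.

Let $Q$ be the set of remaining systems. For them $g\ge0.45\delta$ and $gb\le\ell/2$, so (12) and $\ell\ge\log 2$ give $\sum_{j\in Q}\mathbb E\tau_j\le k+20\Lambda\le21\Lambda$. To sharpen this, fix $j\in Q$ and put $\xi_n=X_{jn}-\mu_j$. Then $\tau_j$ is the first time that the random walk with steps $g-\xi_n$ reaches $\sigma_j^2b$, and the overshoot is at most $g+|\xi_{\tau_j}|$. The sub-Gaussian tail bound gives $\mathbb E\xi_1^4\le16\sigma_j^4$. By the Jensen inequality and Wald's identity,
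$$\mathbb E|\xi_{\tau_j}|\le\Big(\mathbb E\sum_{n\le\tau_j}\xi_n^4\Big)^{1/4}\le2\sigma_j(\mathbb E\tau_j)^{1/4}.$$
Wald's identity for the walk then gives $g\,\mathbb E(\tau_j-1)\le\sigma_j^2b+2\sigma_j(\mathbb E\tau_j)^{1/4}$. Summing, and using Hölder's inequality and $k\le\varepsilon^4\Lambda$,
$$\sum_{j\in Q}\mathbb E(\tau_j-1)\le\frac{2\Lambda}{1-2\varepsilon}+\frac2{0.45}\Big(\frac\Lambda\ell\Big)^{1/2}(21\Lambda)^{1/4}k^{1/4}\le(2+16\varepsilon)\Lambda .$$

Thus $\mathbb EZ\le(2+18\varepsilon)\Lambda$. Outside the two exceptional events, line 3 uses at most $(2+20\varepsilon)\Lambda<B_r$ samples through stage $r$. The budget is not reached, so $\delta_r$ is certified. □

### 3.4 On Choosing the Parameters $\varepsilon$, $\beta$ and $M$

Lemma 4 cannot be summed over infinitely many stages. We show that the two tournaments rule out errors at all but a few stages, whose expected number is bounded independently of $k$ and the means.

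*Proof of Theorem 2.* Let $t\ge\Gamma V/\delta_0^2=\Gamma k/(\varepsilon^4\ell)$, so that stage 0 is complete, and let $r$ be the last completed stage. Lemma 3 gives $t<\Gamma V/\delta_{r+1}^2$, that is, $\delta_r<(1+\varepsilon)\sqrt{\Gamma V/t}$. Say that stage $r$ *errs* if its report has gap greater than $\delta_r$. If the probability that some stage errs is at most $\alpha$, then (1) holds with
$$c=\frac{(1+\varepsilon)^2\Gamma}{\log(1/\alpha)},\qquad C_0=\frac{\Gamma}{\varepsilon^4\ell}, \tag{13}$$
or with any larger constants.

Suppose that stage $r$ errs with a report whose gap has scale $d\in\mathcal D$. Then $\delta_r<d$. The derivation of (6) used only $A_1$, so on $A_1$, at the end of the stage,
$$y(\delta_r)<\mu^*-d/4. \tag{14}$$
Let $K=8\sqrt H/\varepsilon$, and recall that $D$ is the gap of the best anchor. Every pair $(d,r)$ with $d\in\mathcal D$ and $\delta_r<d$ falls in one of three cases.

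*Case 1: $d\ge8D$.* The number $Y_d$ of anchors with gap at most $d/8$ is at least 1, and line 2 has $\theta\ge H/(d/8)^2$. Given $S$, apply Lemma 2(b) with $x=\mu^*-d/8$ and $u=d/8$. It excludes (14) for all such $r$ at once, except with probability $\beta/Y_d^2$.

Over the choice of $S$, the count $Y_d$ is a sum of independent Bernoulli variables with total mean $\nu=m(d)/M$. Therefore
$$\mathbb E\big[Y_d^{-2};\,Y_d\ge1\big]\le\mathbb E\frac6{(Y_d+1)(Y_d+2)}=6\int_0^1(1-s)\,\mathbb Es^{Y_d}\,ds\le6\int_0^1(1-s)e^{-\nu(1-s)}ds\le\frac6{\nu^2}.$$
Apply Lemma 1 with $f(m)=\min\{1,6M^2/m^2\}$. The exceptional events of this case have total probability at most $\beta(2+\int_0^\infty f)=\beta(2+2\sqrt6M)\le7M\beta$.

This already proves (a). Take $M=1$, $\varepsilon=1/20$ and $\beta=\varepsilon\alpha/8$. Every system is an anchor, so $D=0$ and every pair is in Case 1. Including the failure of $A_1$, some stage errs with probability at most $8\beta\le\alpha$. Since $\rho\le1$, the quantity $\Gamma$ is at most a universal multiple of $\log(1/\alpha)\le\ell$. Hence both constants in (13) are universally bounded.

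*Case 2: $\delta_r\le d/K$.* Now line 1 has $\theta\ge H/(d/8)^2$. Lemma 2(b), applied to the set of all systems, excludes (14) for all such $r$, except with probability $\beta/m(d)^2$. By Lemma 1 these probabilities sum to at most $4\beta$.

*Case 3: $d<8D$ and $d/K<\delta_r<d$.* At most $G$ scales come from gaps smaller than $D$. The other scales in this case lie in $[D,8D)$, so there are at most three of them. For each scale, at most $1+\log K/\log(1+\varepsilon)$ stages are involved, and they are determined by $S$ and the means.

If $G\ge n$, then $S$ misses a fixed set of $n$ systems with the highest means, which has probability at most $e^{-n/M}$. Hence $\mathbb EG\le M$ and $\mathbb P(G>M^2)\le1/M$. When $G\le M^2$ and (10) holds, Lemma 4 applies to each stage involved. A stage that ends with a certificate does not err on $A_1\cap\cdots\cap A_4$, by the proof of Theorem 1.

Combining the cases, under (10) the probability that some stage errs is at most
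$$(1-\varepsilon)\alpha+7(M+1)\beta+\frac1M+(M+3)\Big(1+\frac{\log K}{\log(1+\varepsilon)}\Big)\Big(\frac\beta{\varepsilon^2}+C_1\rho\Big). \tag{15}$$

To prove (b), choose the parameters in the following order.

1. Choose $\varepsilon$ so that $(1+\varepsilon)^2\{(2+22\varepsilon)\ell+44\varepsilon\}\le(2+\zeta)\log(1/\alpha)$. This is possible because $\ell\to\log(1/\alpha)$ as $\varepsilon\to0$.
2. Set $\beta=M^{-2}$, so that $a$, $H$ and $K^2$ are $O(\log M)$. Choose $M$ so large that $\beta\le\varepsilon\alpha/8$, that $84H\le M\varepsilon^4$, that the second condition in (10) holds, and that (15) without its $C_1\rho$ term is at most $(1-\varepsilon/2)\alpha$.
3. Choose $\rho_0$ so small that, for $\rho\le\rho_0$, the other conditions in (10) hold, $14\kappa\le\varepsilon^2$, and (15) is at most $\alpha$. In particular $k\ge1/\rho\ge M$, as the choice of anchors requires.

These choices depend only on $\alpha$ and $\zeta$. They give $\Gamma\le(2+22\varepsilon)\ell+44\varepsilon$, and (b) follows from (13). □

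## 4 COMPARISON OF SAMPLE SIZES

### 4.1 Optimality

The following bound applies to procedures that know $\delta$, serve only that tolerance, and are charged only their expected sample size. The proof is a standard change of measure. Let $\varphi(p)=-p\log p-(1-p)\log(1-p)$.

**Proposition 1** *Let the outputs be $\mathcal N(\mu_i,\sigma_i^2)$, and consider a procedure that stops almost surely and is PAC at tolerance $\delta$. If $\rho\le1/2$, its expected sample size when all means are zero is at least*
$$\frac{2V}{\delta^2}\big\{(1-\rho)\log(1/\alpha)-\varphi(\rho)\big\}.$$
*If $\alpha\le1/4$, then for any variances its worst-case expected sample size is at least $V\log(1/\alpha)/(80\delta^2)$.*

*Proof.* We use Lemma 1 of Kaufmann, Cappé, and Garivier (2016). For configurations $\mu,\mu'$ and an event $E$ determined at the stopping time, it states that
$$\sum_i\mathbb E_\mu[n_i]\frac{(\mu_i-\mu_i')^2}{2\sigma_i^2}\ge\mathrm{kl}\big(\mathbb P_\mu(E),\mathbb P_{\mu'}(E)\big),$$
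where $\mathrm{kl}$ is the binary relative entropy.

Let $p_i$ be the probability of selecting $i$ when all means are zero. If $\mu_i$ alone is raised to $\delta'>\delta$, then $i$ is selected with probability at least $1-\alpha$. Letting $\delta'\downarrow\delta$ gives
$$\mathbb E_0n_i\ge\frac{2\sigma_i^2}{\delta^2}\big\{(1-p_i)\log(1/\alpha)-\varphi(p_i)\big\}.$$
Sum over $i$, and use the concavity of $\varphi$ together with $\sum_i\sigma_i^2p_i/V\le\rho$. This proves the first claim, and also the second when $\rho\le1/10$.

If $\rho>1/10$, compare $\mu_1=\delta'$ with $\mu_1=-\delta'$, keeping the other means at zero. This gives $\mathbb En_1\ge\sigma_1^2\,\mathrm{kl}(\alpha,1-\alpha)/(2\delta'^2)$. Since $\mathrm{kl}(\alpha,1-\alpha)\ge\frac14\log(1/\alpha)$ for $\alpha\le1/4$, letting $\delta'\downarrow\delta$ finishes the proof. □

Stopping at a fixed time turns (1) into a PAC guarantee for one tolerance. Hence Theorem 2(a) has the optimal order for every variance profile when $\alpha\le1/4$, and the constant 2 in Theorem 2(b) cannot be lowered.

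### 4.2 The EP and Other Procedures

The EP uses half-widths $\eta\sigma_j/\sqrt{n_j}$. For normal outputs, there is positive probability that all sample means remain arbitrarily close together for any prescribed number of samples. On that event the EP cannot stop until every half-width is essentially at most $\delta$. No sampling rule therefore gives it a sure bound below $\eta^2V/\delta^2$. Its calibration forces $\eta^2\ge(2-o(1))\log k$ as $k\to\infty$. By the law of the iterated logarithm, it also forces $\eta\to\infty$ as $\delta\to0$. Theorem 2(b) replaces $\eta^2$ by $(2+\zeta)\log(1/\alpha)$.

Table 1: Sure bounds on the sample size, in units of $V/\delta^2$, for equal variances of order one and small $\delta$.

| Procedure | Tolerances covered | Sample size |
|---|---|---|
| EP | those above a preset $\delta$ | at least $\eta^2$ |
| Median elimination | one | $O(\log(1/\alpha))$ |
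| Hassidim, Kupfer, and Singer (2020) | one | $(2+o(1))\log(1/\alpha)$, for large $k$ and small $\alpha$ |
| Liu et al. (2024) | all | $O(\log(k/\alpha)+\log\log(1/\delta))$ |
| Median elimination, restarted with a union bound | all | $O(\log(1/\alpha)+\log\log(1/\delta))$ |
| NEP, Theorem 2(a) | all | $O(\log(1/\alpha))$ |
| NEP, Theorem 2(b) | all | $(2+o(1))\log(1/\alpha)$, for large $k$ and fixed $\alpha$ |

There is no conflict with the iterated-logarithm lower bound of Farrell (1964), because (1) never asserts that the recommendation is exactly the best.

## 5 CONCLUSIONS

The NEP keeps the EP's freedom in the choice of sampling rule and lets the user choose the tolerance from the data. With the rule of § 3.3, one run meets every tolerance on a deterministic schedule. For many systems, that schedule asymptotically matches the smallest worst-case expected sample size possible for a single tolerance.

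The optimality proved here is for the worst case, and the EP may use fewer samples when the means are widely spread. We have not optimized the auxiliary constants or run experiments, and the proof of Theorem 2(b) requires a very small $\rho_0$. Tuning the procedure for moderate $k$ and allowing unknown variances remain open.
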